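# BREAKS, CYCLES OR GRADUAL CHANGE: MINIMAX THRESHOLDS FOR NONLINEAR LABELS IN MULTI-OUTPUT TIME-VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A variable in a multi-output regression receives a label when its coefficient functions have the same form in every output. We determine how much $d$ outputs of length $n$ help when the form is nonlinear and each output has its own parameters. We assume a fixed number of exogenous, locally nondegenerate regressors, known smoothness, and sub-Gaussian mixing errors that are independent across outputs. For the label "one interior break" against a break plus a drift with $\alpha\ge2$ derivatives, we find the minimax threshold, up to a factor $\log^2n$, for $d\asymp n^\delta$ with $0<\delta<5/3$. The classical nonparametric rate fails once $\delta>5/(6\alpha-1)$. It is replaced by $n^{-1/2}d^{-1/10}$ and, for $\delta>5/(2\alpha-1)$, by $(n^4d)^{-\alpha/(8\alpha+1)}$. For the label "at most $k$ cosine cycles" against a Sobolev ellipsoid, we find the exact order for $\delta<2+(k+1)/(2\alpha)$. This threshold has a plateau: its order is the same for all $1/(2\alpha)\le\delta<(k+1)/(2\alpha)$.

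*Key words and phrases:* Incidental parameters, minimax testing, nonstationary time series, structural break, variable labeling.

## 1. Introduction

Once a regression coefficient is known to change over time, one wants to know how. A sudden shift, a few cycles and a gradual drift suggest different mechanisms. A single series is often too short to separate them, so it is tempting to pool many responses that share their regressors, such as temperatures at many sites. The difficulty is that each site may shift on its own date or oscillate at its own frequency.

Work on labeling has concentrated on three categories: irrelevant, time-constant and time-varying; see Zhang and Wu (2012), Zhang (2015), Chan, Gao and Palma (2022) and Lu et al. (2026). Klopp and Pensky (2015) give minimax estimation rates under this structure. Zhang, Wang and Shao (2023) proposed a stratified penalty that labels variables consistently across a fixed number of outputs. They left open its extension to general parametric labels and to nested chains of such labels.

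For one series, a regular parametric form can be tested at the same rate as a simple hypothesis (Guerre and Lavergne (2002)). Tests for breaks and for smooth changes are given by Bai and Perron (1998) and Chen and Hong (2012). For many series, Bai (2010) and Liu, Gao and Samworth (2021) study common breaks, and Tang, Zhuang and Zhou (2026) detect and date series-specific ones. To our knowledge, no minimax threshold is known when series-specific breaks or frequencies are themselves the null hypothesis. The closest theory concerns large composite hypotheses about a Gaussian mean: convex sets (Blanchard, Carpentier and Gutzeit (2018)), total sparsity (Carpentier and Verzelen (2019)) and norm balls (Kania et al. (2025)).

We find these thresholds when the number of outputs grows as a power of $n$ and the errors are independent across outputs. Section 2 shows, in a simple setting, that the obvious extension of the stratified penalty stalls at the single-output parametric rate. Section 3.1 constructs rules from products that vanish on the label. Section 3.2 shows that they are optimal, up to a logarithmic factor for breaks and in exact order for cycles. The main new ingredients are a multiscale inequality for the distance to a step function (Lemma 4) and a way of blurring a break that leaves three moments unchanged. Section 4 discusses implementation, and Section 5 concludes.

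Several tools are borrowed. Moment matching for lower bounds follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and the random-sign priors follow Ingster and Suslina (2003). Debiased polynomials were used to learn algebraic sets by González-Sanz et al. (2025). Our choice of window uses the narrowest-over-threshold idea of Baranowski, Chen and Fryzlewicz (2019).

## 2. Penalizing the Distance to a Label: An Obvious Extension and its Limit

Consider the model
$$y_{ij}=\sum_{v=1}^p x_{iv}\,\beta_{vj}(i/n)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,d.\tag{2.1}$$
We fix a variable $v$ and write $\beta_j=\beta_{vj}$. The symbols $\|\cdot\|$ and $|\cdot|$ denote the $L^2[0,1]$ and Euclidean norms. A *label* is a set $\mathcal C$ of functions, and the variable *conforms* to it if $\beta_j\in\mathcal C$ for all $j$. Its *strength* against the label is
$$S(\mathcal C)=\Big\{d^{-1}\sum_{j=1}^d\operatorname{dist}^2(\beta_j,\mathcal C)\Big\}^{1/2}.$$
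In a nested chain, a variable receives the smallest label to which it conforms. We study
$$\mathcal B=\{c+h1_{(\tau,1]}:c,h\in\mathbb R,\ \tau\in[0,1]\},$$
$$\mathcal S_k=\Big\{\sum_{l\ge0}c_l\phi_l:\ c_l\ne0\text{ for at most }k\text{ indices }l\ge1\Big\},$$
where $\phi_0=1$ and $\phi_l(t)=\sqrt2\cos(\pi lt)$.

The stratified penalty shrinks a coefficient toward its projection on the constants. The obvious extension shrinks it toward its projection on $\mathcal B$. To examine this, let $p=1$ and $x_{i1}=1$, with independent standard normal errors. Split time into a fixed number $J\ge3$ of equal bins, with $J$ dividing $n$. Let $X_j\in\mathbb R^J$ contain the standardized bin sums of output $j$, and let $\mathcal B_J$ be the set of vectors with at most one jump. Minimize
$$\sum_j|X_j-\eta_j|^2+\lambda_n\Big\{\sum_j\operatorname{dist}^2(\eta_j,\mathcal B_J)\Big\}^{1/2},\tag{2.2}$$
and keep the label $\mathcal B$ if every fitted $\eta_j$ lies in $\mathcal B_J$.

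**Theorem 1.** *In this setting there are constants $h,c>0$ and $\tau\in[1/3,2/3]$ with the following property. If $d\to\infty$, then for every deterministic sequence $\lambda_n$, the probability of rejecting $\mathcal B$ when all $\beta_j=hn^{-1/2}1_{(\tau,1]}$, plus the probability of keeping it when all $\beta_j(t)=cn^{-1/2}t$, is at least $1-o(1)$.*

Thus (2.2) cannot go below strength $n^{-1/2}$, however many outputs are available. The cause is an incidental parameter bias in the sense of Neyman and Scott (1948). The expected residual of a conforming output depends on its own break size, and averaging does not remove this dependence.

## 3. Stratification by Vanishing Products: A Remedy

### 3.1. Methodology

Fix $L>0$ and $0<\Delta\le1/3$. The time-varying label above $\mathcal B$ is
$$\mathcal T_\alpha=\{h1_{(\tau,1]}+g:\ |h|\le L,\ \Delta\le\tau\le1-\Delta,\ \|g\|+\|g^{(\alpha)}\|\le L\},$$
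where $\alpha\ge2$ is an integer. The time-varying label above $\mathcal S_k$ is
$$\mathcal W_\alpha=\Big\{\sum_lc_l\phi_l:\ c_0^2+\sum_{l\ge1}l^{2\alpha}c_l^2\le L^2\Big\},\qquad\alpha\ge1.$$
The rules use a target rate $\rho$, a run length $m$ and constants $\sigma,c_0$, all specified in Section 3.2. Put
$$u=n\rho^2,\qquad J_0=\lceil\rho^{-1/\alpha}\rceil,\qquad\kappa=5\sigma\{R\log(nd)/c_0\}^{1/2},$$
where $R=5$ for breaks and $R=2k+3$ for cycles.

**Replicates.** Let $N$ be the largest power of two not exceeding $n/(2Rm)$, and cut $[0,1]$ into $N$ equal intervals. In each interval, split the first $2Rm$ observations into runs of length $m$ and retain the odd-numbered runs. Least squares on each retained run gives $R$ local constant estimators $\tilde\beta_j^{0},\dots,\tilde\beta_j^{R-1}$. For orthonormal $\psi_1,\dots,\psi_J$, set
$$X_j^r=\sqrt n\,(\langle\tilde\beta_j^r,\psi_l\rangle)_{l\le J},\qquad\theta_j=\sqrt n\,(\langle\beta_j,\psi_l\rangle)_{l\le J}.$$
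We call $X_j^0$ the pilot. It selects a polynomial in $\theta_j$, which the other replicates estimate.

**The break label.** Let $J$, $M$ and $B$ be the smallest powers of two that are at least $J_0\log n$, $\max(1,1/u)$ and $\max(16,3/\Delta)$, respectively. Let the $\psi_l$ be the normalized indicators of $J$ equal cells. At each level $\lambda\in\{1,2,4,\dots,J/B\}$, group the cells into consecutive blocks of $\lambda$. For $z\in\mathbb R^J$ with block means $\bar z_{\lambda,s}$, put
$$Z_{\lambda,s}(z)=\lambda^{1/2}(\bar z_{\lambda,s+1}-\bar z_{\lambda,s}).$$

For each output, let $\lambda_0$ be the smallest level at which $|Z_{\lambda,s}(X_j^0)|>\kappa$ for some $s$. The *window* consists of $B$ consecutive blocks of that level, placed inside $[0,1]$ so that one such pair $s,s+1$ is as central as possible. If there is no exceedance, take $\lambda_0=J/B$ and the window $[0,1]$. Put $\lambda_1=\max(1,\lambda_0/M)$.

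Let $\mathcal L$ contain all cells of $[0,1]$ up to the end of the third block of the window. Let $\mathcal R$ contain all cells from the start of its third-to-last block onward. The orthogonal projection $\Pi$ centers a vector separately on $\mathcal L$ and $\mathcal R$ and sets it to zero elsewhere. Number the cells of the window $1,\dots,\ell$, and let $a_-(z)$ and $a_+(z)$ be the means over its first and last blocks. Define
$$U(z,z')=\langle\Pi z,\Pi z'\rangle,\qquad F(z,z')=\sum_{i=1}^{\ell-1}\{z_i-a_-(z)\}\{z'_{i+1}-a_+(z')\},$$
$$P(z^1,z^2,z^3,z^4)=\sum_{\lambda_1\le\lambda\le\lambda_0}\ \sum_{2\le s'-s\le B}Z_{\lambda,s}(z^1)Z_{\lambda,s'}(z^2)Z_{\lambda,s}(z^3)Z_{\lambda,s'}(z^4).$$
Only blocks inside the window enter $P$. If $\lambda_0=1$, set $F=P=0$.

Let $\hat U,\hat F,\hat P$ be the averages over outputs of these forms, evaluated at $X_j^1,X_j^2,\dots$. Reject $\mathcal B$ if
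$$\hat U>u\log n\quad\text{or}\quad\hat F>u\log n\quad\text{or}\quad\hat P>u^2\log^4n.\tag{3.1}$$
The form $U$ detects change away from the break. The form $F$ is positive for oscillation but negative for a gradual transition, so contributions from different outputs can cancel. The quartic $P$ detects the transitions responsible.

**The cycle labels.** Put $q=k+1$, $J=J_0$ and $\psi_l=\phi_l$, and let $A_n\to\infty$. Let $\hat I_j$ index the $k$ largest pilot coordinates in absolute value. The first rule rejects $\mathcal S_k$ if
$$d^{-1}\sum_j\sum_{l\notin\hat I_j}X_{jl}^1X_{jl}^2>A_nu.\tag{3.2}$$
For the second rule, put $Y_{jl}^r=\min(1,\kappa/|X_{jl}^0|)X_{jl}^r$ and
$$T_j=\sum_{l_1,\dots,l_q\text{ distinct}}\ \prod_{r=1}^qY_{jl_r}^rY_{jl_r}^{q+r}.$$
It rejects $\mathcal S_k$ if
$$d^{-1}\sum_jT_j>(A_nu)^q\quad\text{or}\quad\max_j\#\{l:|X_{jl}^0|>\kappa\}>k.\tag{3.3}$$

### 3.2. Theoretical properties

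Throughout, $p$ is fixed and $d\asymp n^\delta$ for a fixed $\delta>0$. We assume the following for some $m=n^{o(1)}$, with $\boldsymbol x_i=(x_{i1},\dots,x_{ip})^\top$.

(A1) For every run $I$ of $m$ consecutive indices, the eigenvalues of $m^{-1}\sum_{i\in I}\boldsymbol x_i\boldsymbol x_i^\top$ lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$.

(A2) The $d$ error series are independent. For every such run, every $j$ and every $a$, we have $E\exp(\sum_{i\in I}a_ie_{ij})\le\exp(\sigma^2|a|^2/2)$.

(A3) The absolute regularity coefficient of each error series at lag $m$ is at most $\varpi_n$, where $nd\varpi_n\to0$.

The design is treated as fixed. Random regressors are covered by conditioning, provided that (A1) holds with probability tending to one and (A2) and (A3) hold given the design. This allows nonstationary regressors and errors, heteroscedasticity and unknown serial correlation. It excludes lagged responses.

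The *risk of a rule at separation $r$* is its largest probability of rejecting $\mathcal C$ for a conforming variable, plus its largest probability of keeping $\mathcal C$ when $S(\mathcal C)\ge r$. The suprema range over all errors satisfying (A2) and (A3), and all coefficient arrays with entries in the stated time-varying class. A rate $\rho$ is *necessary* if, for every $\epsilon>0$, there is $c>0$ such that every rule has risk at least $1-\epsilon-o(1)$ at separation $c\rho$. Our lower bounds hold for every design satisfying (A1) and use only independent $N(0,\sigma^2)$ errors.

**Theorem 2.** *Assume* (A1)–(A3), *let all coefficients lie in $\mathcal T_\alpha$ for an integer $\alpha\ge2$, and let $\delta<5/3$. Put*
$$\rho=\begin{cases}(n^2d)^{-\alpha/(4\alpha+1)},&\delta\le5/(6\alpha-1),\\ n^{-1/2}d^{-1/10},&5/(6\alpha-1)<\delta\le5/(2\alpha-1),\\ (n^4d)^{-\alpha/(8\alpha+1)},&\delta>5/(2\alpha-1).\end{cases}$$
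*Then $\rho$ is necessary for the label $\mathcal B$, and the risk of rule* (3.1) *at separation $\rho\log^2n$ tends to zero.*

The first rate is the classical testing rate with effective sample size $n\sqrt d$. With three derivatives, as in Zhang, Wang and Shao (2023), it fails beyond $d=n^{5/17}$, and the third regime starts at $d=n$. For $\alpha=2$, the third regime lies outside our range.

The exponent $1/10$ can be read as follows. Blurring a barely detectable break over a fraction $u$ of the sample moves it a squared distance of order $u/n$ from $\mathcal B$. The blur can be randomized so that three moments are unchanged, which leaves information of order $u^4$. Its position is unknown among $1/u$ possibilities, which lowers this to $u^5$. Hence $du^5\asymp1$ at the threshold. In the third regime, smoothness caps the number of positions at $J_0$.

Theorem 2 yields a four-category procedure. Label a variable time-varying if (3.1) rejects. Otherwise, label it as a break if $d^{-1}\sum_jX_j^1X_j^2>d^{-1/2}\log n$ for the single function $\psi_1\propto1_{(1-\Delta,1]}-1_{[0,\Delta]}$. Otherwise, label it time-constant if the same inequality holds for $\psi_1=1$, and irrelevant if not.

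**Corollary 1.** *Under the conditions of Theorem 2, suppose that each time-varying variable has $S(\mathcal B)\ge\rho\log^2n$. Suppose also that each break or time-constant variable has strength at least $n^{-1/2}d^{-1/4}\log n$ against the next smaller label. Then all variables are labeled correctly with probability tending to one, uniformly. Each of these rates, without its logarithm, is necessary for the corresponding pair of labels.*

**Theorem 3.** *Assume* (A1)–(A3), *let all coefficients lie in $\mathcal W_\alpha$ with $\alpha\ge1$, fix $k\ge0$, and let $\delta<2+(k+1)/(2\alpha)$. Put*
$$\rho=\begin{cases}(n^2d)^{-\alpha/(4\alpha+1)},&\delta<1/(2\alpha),\\ (n^{-1}\log n)^{1/2},&1/(2\alpha)\le\delta<(k+1)/(2\alpha),\\ (n^2d^{1/(k+1)})^{-\alpha/(4\alpha+1)},&\delta\ge(k+1)/(2\alpha).\end{cases}$$
*Then $\rho$ is necessary for the label $\mathcal S_k$. For any $A_n\to\infty$, the risk at separation $A_n\rho$ tends to zero for rule* (3.2) *in the first two cases, and for rule* (3.3) *in the third.*

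For $k=0$, the time-constant label, the middle case is empty and the other two agree. For $k\ge1$, pooling first works fully, then stops improving the rate, and finally resumes with only $d^{1/(k+1)}$ effective outputs.

## 4. Implementation

### 4.1. Computation

The replicates cost $O(nd)$ operations. Rule (3.1) then costs $O(J)$ per output, because the block means form a binary tree. Given the cosine coefficients, $T_j$ also costs $O(J)$, by inclusion–exclusion over coincidences among $l_1,\dots,l_q$.

### 4.2. Tuning

The rules use $\alpha$, $\Delta$, an admissible $m$ and an upper bound on $\sigma^2/c_0$. They require no estimate of a long-run variance. The critical values are chosen for the proofs, and we have not studied finite-sample calibration.

## 5. Conclusion

Multi-output labeling extends to breaks and cycles, but the value of extra outputs depends on the label. Freedom in the date produces the exponent $1/10$, and freedom in the frequency produces a plateau. We leave open the logarithmic gap in Theorem 2, multiple breaks, adaptation to $\alpha$, and dependence across outputs.

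## Supplementary Material: Proofs

Constants $c,C$, and those implied by $\lesssim$, do not depend on $n$, the coefficients or the error law. For quantities attached to an output, a bar denotes the average over outputs.

### S1. Preliminaries

Retained runs are separated by at least $m$ indices. Berbee's (1979) lemma replaces a random vector by an identically distributed copy independent of the past, changing it with probability at most the absolute regularity coefficient. Applied successively, it makes all retained error runs independent, at a total cost of at most $nd\varpi_n\to0$. We assume this independence in the upper bounds.

**Lemma 1.** *The vectors $X_j^r$ are independent and, after centering, sub-Gaussian with variance proxy $4R\sigma^2/c_0$ in every unit direction. Let $b=\max_{j,r}|EX_j^r-\theta_j|$. Then $b\lesssim\sqrt n/N$ over $\mathcal W_\alpha$, and $b\lesssim(\sqrt n/N)\sup_t|(\psi_l(t))_l|$ over $\mathcal T_\alpha$.*

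*Proof.* On a run, the least squares weights have squared norm at most $1/(c_0m)$. If $\|\psi\|=1$, the squared integrals of $\psi$ over the $N$ intervals sum to at most $1/N$. The variance proxy is therefore at most $\sigma^2n/(c_0mN)\le4R\sigma^2/c_0$.

By (A1), the bias on an interval is at most $C$ times the sum of the oscillations of the $p$ coefficients there. Its $L^1$ norm is thus $O(1/N)$ under bounded total variation, as in $\mathcal T_\alpha$. Its $L^2$ norm is $O(1/N)$ when the first derivatives are bounded in $L^2$, as in $\mathcal W_\alpha$. ∎

In all uses below, $b\to0$ and $J=o(N)$. Let $\mathcal E$ be the event that every pilot quantity compared with $\kappa$ is within $\kappa$ of its value at $\theta_j$. A union bound gives $\operatorname{pr}(\mathcal E)\to1$. In the upper bounds we condition on pilots belonging to $\mathcal E$.

For independent vectors $V,V'$ with means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$,
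$$\operatorname{var}\langle V,V'\rangle=\mu^\top\Sigma'\mu+\mu'^\top\Sigma\mu'+\operatorname{tr}(\Sigma\Sigma').\tag{S1}$$
Suppose $V_j,V_j'$ are independent, have dimension at most $J$ and covariances at most $CI$, and have means within $Cb$ of $w_j,w_j'$. Then (S1) and the Cauchy–Schwarz inequality give
$$E\Big|d^{-1}\sum_j\{\langle V_j,V_j'\rangle-\langle w_j,w_j'\rangle\}\Big|\lesssim(b+d^{-1/2})\Big(\overline{|w|^2+|w'|^2}\Big)^{1/2}+b^2+(J/d)^{1/2}.\tag{S2}$$

For lower bounds, rescale to $\sigma=1$, set the other variables' coefficients to zero, and draw the $\beta_j$ independently from a prior $\pi_0$ or $\pi_1$. The prior $\pi_0$ is supported on the label. The prior $\pi_1$ gives probability at least $c$ to functions at distance at least $c\gamma\rho$ from it, where $\gamma$ is a small constant. By the law of large numbers, the strength under $\pi_1$ is then at least $c'\gamma\rho$ with probability tending to one.

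Let $Q_0,Q_1$ be the resulting laws of one output. Squared Hellinger distance is subadditive over products and bounded by $\chi^2$. Necessity therefore follows if $d$ times either divergence between $Q_1$ and $Q_0$ can be made arbitrarily small through $\gamma$. For a mean vector $\sum_s\pm\mu_s$ with orthogonal $\mu_s$ and independent fair signs, the divergence from pure noise is
$$\chi^2=\prod_s\cosh|\mu_s|^2-1\le\exp\Big(\sum_s|\mu_s|^4\Big)-1.\tag{S3}$$

### S2. Proof of Theorem 1

Let $r^2=\sum_j\operatorname{dist}^2(X_j,\mathcal B_J)$. A fit at total distance $s$ from the label has criterion value at least $(r-s)^2+\lambda_ns$. For $s\le r$, equality is attained on the segment from the data to a projection. Hence the label is kept exactly when $r\le\lambda_n/2$.

Put $G(\theta)=E\operatorname{dist}^2(\theta+\xi,\mathcal B_J)$ for standard normal $\xi$. This function is continuous and unchanged by adding a constant vector. The set $\mathcal B_J$ is a union of at least two distinct planes, so $G(0)<J-2$. By dominated convergence, $G\to J-2$ as the size of a jump at a fixed bin edge grows.

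Choose such an edge $\tau\in[1/3,2/3]$, then $h$ large, then $c$ small. The value of $G$ for the trend is then strictly below its value for the break, and neither value depends on $n$. By the law of large numbers, $r^2/d$ converges to these values. Whatever the threshold, one of the two error probabilities is therefore $1-o(1)$. ∎

### S3. The distance to a step function

Fix an output and omit $j$. Write $f=\sqrt n\beta=h1_{(\tau,1]}+g$, with $h$ and $g$ now rescaled, and put
$$D=\operatorname{dist}^2(f,\mathcal B),\qquad\zeta=\|g'\|/J.$$
Split $\theta=\theta^h+\theta^g$ accordingly. The increments of $\theta^g$ have Euclidean norm at most $\zeta$. The vector $\theta^h$ is monotone, and is constant on each side of the cell $i_0$ containing $\tau$.

**Lemma 2.** *We have $\zeta^2\lesssim(D+u)/\log^2n$.*

*Proof.* Take $f_0\in\mathcal B$ and partition $[0,1]$ into intervals $I$ of length $w=1/J_0$. Each contains a subinterval $I'$ of length $w/3$ on which neither $f$ nor $f_0$ jumps. There $f-f_0=g-c_I$ for a constant $c_I$. Taylor's formula and equivalence of norms on polynomials of degree below $\alpha$ give
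$$w\|g'\|_I\lesssim\|g-c_I\|_{I'}+w^\alpha\|g^{(\alpha)}\|_I.$$
Squaring, summing and minimizing over $f_0$ yields $\|g'\|^2\lesssim J_0^2(D+u)$. ∎

**Lemma 3.** *Let $0\le e\le B$ and $1\le\nu<J-e$ be integers, with cells numbered over $[0,1]$. For any $c_-,c_+$,*
$$D\lesssim\sum_{i\le\nu}(\theta_i-c_-)^2+\sum_{i>\nu+e}(\theta_i-c_+)^2+\zeta^2.$$

*Proof.* Let $f_0$ have levels $\sqrt Jc_-$ and $\sqrt Jc_+$. Place its jump at $\tau$ if $\nu\le i_0\le\nu+e+1$, and at $\nu/J$ otherwise. Call a cell regular if it is not one of $i_0,\nu+1,\dots,\nu+e$.

By Poincaré's inequality, the integral of $(f-f_0)^2$ over the regular cells is at most the right side. Almost every other point is joined to a regular cell by an interval of at most $B+3$ cells on which $f-f_0$ has no jump. On that interval, $f-f_0$ oscillates by at most $C\sqrt J\zeta$. There are at most $B+1$ irregular cells, so they obey the same bound up to a constant. ∎

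From now on, $U,F,P,a_\pm$ denote the values with every argument equal to $\theta$. Put $H=a_+-a_-$.

**Lemma 4.** *There are constants $C_1,C_2>0$, depending only on $B$, such that for every window*
$$D\le C_1F+C_2\Omega,\qquad\Omega=U+\zeta^2+P^{1/2}\log J+\lambda_1H^21\{\lambda_1>1\}.$$

*Proof.* Let $c_-,c_+$ be the means of $\theta$ over $\mathcal L,\mathcal R$. If $\lambda_0=1$, apply Lemma 3 with $e=B-6$. Assume now that $\lambda_0>1$ and, by symmetry, that $H\ge0$. Put
$$\varepsilon=P^{1/2},\qquad K=B^2,\qquad\Omega_0=4K(\varepsilon+U+\zeta^2).$$
Let $\nabla_t$ denote the increment from block mean $t$ to block mean $t+1$ in the window, at a level $\lambda\in[\lambda_1,\lambda_0]$. By the definition of $P$,
$$\lambda|\nabla_t\nabla_{t'}|\le\varepsilon\qquad\text{if }2\le|t-t'|\le B.\tag{S4}$$

*Step 1: following the jump through the levels.* Say that level $\lambda$ is *located at* $\nu$, a multiple of $\lambda$ in $[2\lambda,\ell-4\lambda]$, if the following hold.

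- The two blocks ending at cells $\nu-\lambda$ and $\nu$ have means within $K\varepsilon/(\lambda H)$ of $a_-$.
- The two blocks following cell $\nu+2\lambda$ have means within $K\varepsilon/(\lambda H)$ of $a_+$.
- The partial sums satisfy
$$\Big|\sum_{i\le\nu}(\theta_i-a_-)\Big|+\Big|\sum_{i>\nu+2\lambda}(\theta_i-a_+)\Big|\le C\frac\varepsilon H\log_2\frac{2\lambda_0}\lambda.\tag{S5}$$

Here and below, sums are over cells of the window.

Suppose $\lambda_0H^2>\Omega_0$. Some increment at level $\lambda_0$ has $\nabla_t\ge H/B$. If $t\le2$ or $t\ge B-2$, then $\lambda_0\nabla_t^2\le2U$, a contradiction. By (S4), every increment with $|t'-t|\ge2$ is at most $B\varepsilon/(\lambda_0H)$ in absolute value. So level $\lambda_0$ is located at $(t-1)\lambda_0$.

Next suppose that a level $\lambda>\lambda_1$ is located at $\nu$ and that $\lambda H^2>\Omega_0$. Then $K\varepsilon/(\lambda H)\le H/4$. Number the twelve half-blocks in $(\nu-2\lambda,\nu+4\lambda]$ from 1 to 12. One of numbers 3 and 4 has mean at most $a_-+H/4$. One of numbers 9 and 10 has mean at least $a_+-H/4$. Hence $\nabla_t\ge H/14$ for some $3\le t\le9$.

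By (S4), the increments with $|t'-t|\ge2$ are at most $28\varepsilon/(\lambda H)$ in absolute value. Half-blocks $1,\dots,t-1$ include both halves of the first block. Their means are therefore within
$$(K+196)\varepsilon/(\lambda H)\le2K\varepsilon/(\lambda H)$$
of $a_-$. The same holds for half-blocks $t+2,\dots,12$ and $a_+$.

Move $\nu$ to the end of half-block $t-1$. Each sum in (S5) loses two controlled blocks and gains at most eight controlled half-blocks, so it changes by $O(\varepsilon/H)$. Thus level $\lambda/2$ is located.

Iterating, we reach one of two cases.

(a) Some level $\lambda$, which is located or equals $\lambda_0$, has $\lambda H^2\le\Omega_0$ or $\lambda=\lambda_1>1$. In either event $\lambda H^2\lesssim\Omega$.

(b) Level 1 is located and $H^2>\Omega_0$.

In each case we define a residual vector $r$ on the window and prove
$$|r|^2\le2F+C\Omega.\tag{S6}$$
Both definitions have $r_1^2+r_\ell^2\le U$, and both arguments use
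$$\sum_ir_ir_{i+1}=|r|^2-\tfrac12(r_1^2+r_\ell^2)-\tfrac12\sum_i(r_{i+1}-r_i)^2.\tag{S7}$$

*Step 2: case (a).* Use the located $\nu$, or $\nu=3\lambda_0$ if $\lambda=\lambda_0$. Let $r_i=\theta_i-a_-$ for $i\le\nu$ and $r_i=\theta_i-a_+$ for $i>\nu$. Then
$$F=\sum_ir_ir_{i+1}-H\sum_{i<\nu}r_i+H\sum_{i>\nu+1}r_i.$$
The last two terms are $O(\varepsilon\log J+H\sqrt\lambda|r|)$. This follows from (S5) and the Cauchy–Schwarz inequality, or from the latter alone if $\lambda=\lambda_0$.

To bound the increments of $r$, let $\omega_i=\operatorname{dist}(\theta_i,\{a_-,a_+\})\le|r_i|$. If $\theta^h$ is constant between $i$ and an end of the window, telescoping $\omega^2$ from that end gives $\omega_i^2\le U+2|r|\zeta$. If $i_0$ lies in the window, apply this at $\max(1,i_0-1)$ and $\min(\ell,i_0+1)$ to obtain
$$(\theta^h_\ell-\theta^h_1)^2\lesssim H^2+U+|r|\zeta+\zeta^2.$$
Otherwise the left side is zero. Since $\theta^h$ is monotone, the same bound holds for $\sum_i(r_{i+1}-r_i)^2$. Now (S7) gives
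$$F\ge|r|^2-C(\zeta+H\sqrt\lambda)|r|-C\Omega,$$
which implies (S6).

*Step 3: case (b).* Let $r_i=\theta_i-a_-$ for $i\le\nu$, let $r_{\nu+1}=r_{\nu+2}=0$, and let $r_i=\theta_i-a_+$ for $i\ge\nu+3$. The entries $r_{\nu-1},r_\nu,r_{\nu+3},r_{\nu+4}$ are at most $\eta=K\varepsilon/H$ in absolute value. Here $\eta\le H/4$ and $\eta^2\lesssim\varepsilon$.

Thus $\theta_{\nu+3}-\theta_\nu\in[H/2,3H/2]$, while $\theta^g$ contributes at most $2\zeta<H/2$ to this difference. It follows that $\nu\le i_0\le\nu+3$, and hence $\sum_i(r_{i+1}-r_i)^2\lesssim\zeta^2+\varepsilon$. Monotonicity of $\theta^h$ also shows that $\nabla_\nu,\nabla_{\nu+1},\nabla_{\nu+2}$ are $O(H)$.

The terms $i=\nu,\nu+1,\nu+2$ of $F$ are
$$r_\nu(\theta_{\nu+1}-a_+),\qquad(r_\nu+\nabla_\nu)(r_{\nu+3}-\nabla_{\nu+2}),\qquad(\theta_{\nu+2}-a_-)r_{\nu+3}.$$
They are $O(\eta H+|\nabla_\nu\nabla_{\nu+2}|)=O(\varepsilon)$, by (S4). The remaining terms sum to
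$$\sum_ir_ir_{i+1}-H\sum_{i<\nu}r_i+H\sum_{i>\nu+3}r_i.$$
So (S5) and (S7) give $F\ge|r|^2-C\Omega$, and again (S6) holds.

*Step 4.* We have $\lambda_0(a_\pm-c_\pm)^2\le U$, and every cell outside the window lies in $\mathcal L\cup\mathcal R$. Lemma 3, with $e=0$ or $e=2$, therefore gives $D\lesssim|r|^2+U+\zeta^2$. Combine this with (S6). ∎

### S4. Proofs of Theorem 2 and Corollary 1

Call the three displayed rates $\rho_1,\rho_2,\rho_3$. Comparing exponents shows that $\rho\asymp\max\{\rho_1,\min(\rho_2,\rho_3)\}$. Consequently,
$$(J_0/d)^{1/2}\lesssim u,\qquad\min(J_0,M)\lesssim du^4.\tag{S8}$$
Since $\alpha\ge2$ and $\delta<5/3$, both $\rho_2$ and $\rho_3$ exceed $n^{-3\alpha/(4\alpha+1)}$ by a positive power of $n$. Hence $J_0\lesssim n^{1/3}$, and Lemma 1 gives
$$b^2\le J_0n^{-1+o(1)}\le n^{-c}\min(1,u^2).$$

**Upper bound.** We first record what the pilot guarantees when $\lambda_0>1$. On $\mathcal E$, we have $|Z_{\lambda,s}(\theta)|\le2\kappa$ for all $\lambda<\lambda_0$. An increment at level $\lambda_0$ combines three increments at the next finer level with weights $1/2,1,1/2$, so $|Z_{\lambda_0,s}(\theta)|\le6\kappa$. Thus $\lambda_0H^2\lesssim\kappa^2$, and the last term of $\Omega$ is $O(\kappa^2/M)=O(u\log n)$. Lemmas 2 and 4 and Jensen's inequality give, for large $n$,
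$$\bar D/2\le C_1\bar F+C(\bar U+\bar P^{1/2}\log n+u\log n).\tag{S9}$$

Also, on the window,
$$\sum_i(\theta_i-a_\pm)^2\lesssim D+\log^2n.\tag{S10}$$
Indeed, the $B$ block means contribute $O(\kappa^2)$, and each finer Haar coefficient is $O(\kappa)$. For any $f_0\in\mathcal B$, all but one of these coefficients per level are also coefficients of $f-f_0$.

Next consider $\hat P$. At each level, the map $z\mapsto(Z_{\lambda,s}(z))_s$ has norm at most two. Hence the vector of all products $Z_{\lambda,s}(X^1)Z_{\lambda,s'}(X^2)$ has bias of norm $O(b\kappa\sqrt{\log n})=o(u)$. The bias of $\hat P$ is therefore $O(u\bar P^{1/2}+u^2)$.

For a fixed level and a fixed lag $s'-s$, one output contributes $\sum_sV_s^1V_s^2V_s^3V_s^4$. The vectors $V^r$ are independent, have length $O(\min(J,M))$, and have covariances at most $CI$. Their entries have second moments $O(\kappa^2)$. The covariance of their entrywise product is a sum of 15 Hadamard products of positive semidefinite matrices, each containing a covariance as a factor.

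Schur's inequality $\|A\circ A'\|_{\rm op}\le\|A\|_{\rm op}\max_iA'_{ii}$ bounds each such product by $C\kappa^6$. Summing over levels and lags, the variance for one output is $O(\min(J,M)\log^5n)$. By (S8), this is $O(du^4\log^6n)$.

Together with (S2), (S8) and (S10), we obtain
$$E|\hat U-\bar U|\lesssim(u\bar U)^{1/2}+u\sqrt{\log n},\qquad E|\hat F-\bar F|\lesssim(u\bar D)^{1/2}+u\sqrt{\log n},$$
$$E|\hat P-\bar P|\lesssim u\bar P^{1/2}+u^2\log^3n.$$

Suppose the variable conforms. On $\mathcal E$, an exceedance can occur only at a pair of blocks containing the break. Since $\Delta\ge3/B$, any break lies inside the window, at least three blocks from each end. Thus $U=0$. Each term of $F$ has a zero factor, as does each term of $P$. Since $D=0$ as well, Markov's inequality shows that (3.1) rejects with probability $o(1)$.

Suppose instead that $\bar D\ge u\log^4n$. By (S9), at least one of
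$$\bar F\ge c\bar D,\qquad\bar U\ge c\bar D,\qquad\bar P\ge cu^2\log^6n$$
holds. The corresponding estimate has relative error $o_p(1)$, uniformly, and so exceeds its critical value.

**Lower bound in the first regime.** Take a nonzero smooth $\varphi$ supported in $(0,1)$ with integral zero. Let $\pi_0$ be the point mass at zero, and let $\pi_1$ be the law of $\gamma\rho\sum_{s=0}^{J_0-1}\pm\varphi(J_0t-s)$. These functions lie in $\mathcal T_\alpha$ for small $\gamma$. They are at distance at least $c\gamma\rho$ from $\mathcal B$, since a step is constant on all but one of the $J_0$ intervals. By (A1), each bump has $|\mu_s|^2\lesssim\gamma^2u/J_0$. Thus (S3) gives $\chi^2\lesssim\gamma^4u^2/J_0\asymp\gamma^4/d$.

**Lower bound in the other regimes.** Here $\rho\asymp\min(\rho_2,\rho_3)$, so $u\to0$. The integer $M_*=\lfloor\min(1/u,J_0)\rfloor$ satisfies $du^4\lesssim M_*$.

Split $[1/3,2/3]$ into $M_*$ intervals $I_s$ of length $w$. Fix a smooth distribution function that increases strictly from 0 to 1 on $[0,1]$, and let $\Phi_s$ be its rescaling to $I_s$. Put $A=\gamma\rho/\sqrt w$, so that $nA^2\le3\gamma^2$.

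Draw $s$ uniformly and then $\tau$ from $\Phi_s$. Independently, let $\xi$ equal $0,2,-2$ with probabilities $3/4,3/16,1/16$. Note that $E\xi^2=E\xi^3=1$. The priors are
$$\pi_0:\ \beta=A1_{(\tau,1]},\qquad\pi_1:\ \beta=A\{\Phi_s+\xi(1_{(\tau,1]}-\Phi_s)\}.$$
Both are supported on $\mathcal T_\alpha$ for small $\gamma$, because $\|A\Phi_s^{(\alpha)}\|\lesssim\gamma\rho M_*^\alpha\lesssim\gamma$. When $\xi=0$, the function $A\Phi_s$ is at distance at least $c\gamma\rho$ from $\mathcal B$, since any step is constant on one half of $I_s$.

Let $\mu=(x_{iv}\beta(i/n))_i$. Given $s$, it is deterministic outside $I_s$, with the same value under both priors. Since $E(1_{(\tau,1]}\mid s)=\Phi_s$, its conditional moments through order three also agree. Let $\Lambda_s$ be the difference between its two conditional laws, and let $\mu_0$ be its mean under $\pi_0$.

By (A1), $|\mu-\mu_0|\le C$, and the restriction of $\mu-\mu_0$ to any one of the $M_*$ intervals has squared norm $O(\gamma^2u)$. Jensen's inequality bounds the density of $Q_0$ relative to $N(\mu_0,I)$ below by a constant. Therefore
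$$\chi^2(Q_1,Q_0)\lesssim M_*^{-2}\sum_{s,s'}\iint\exp\langle\mu-\mu_0,\mu'-\mu_0\rangle\,d\Lambda_s(\mu)\,d\Lambda_{s'}(\mu').$$

If $s=s'$, the factor from outside $I_s$ is deterministic and bounded. In the factor from $I_s$, Taylor terms through order three integrate to zero. The integral is thus $O(\gamma^8u^4)$. If $s\ne s'$, the integral splits into a bounded constant and two such factors, one for each interval, and is $O(\gamma^{16}u^8)$. Since $u\le1/M_*$,
$$\chi^2(Q_1,Q_0)\lesssim\gamma^8u^4/M_*\lesssim\gamma^8/d.$$
This proves Theorem 2. ∎

**Proof of Corollary 1.** Theorem 2 handles the first decision. For each of the other two, $J=1$ and $b^2\le n^{-1+o(1)}\le d^{-1/2}$. The target $\overline{\theta^2}$ vanishes on the smaller label, and is at least $cn$ times the squared strength on the larger one. Now apply (S2), and take a union bound over the $p$ variables.

For necessity, apply (S3) to $\pm\gamma n^{-1/2}d^{-1/4}$ times either $1_{(1/2,1]}$ or the constant function 1. ∎

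### S5. Proof of Theorem 3

The three regimes have the following properties.

1. In the first, $u\asymp(J/d)^{1/2}$, and $u$ grows as a power of $n$.
2. In the second, $u=\log n$ and $J\lesssim d$.
3. In the third, $u^{2q}\asymp J^q/d$, $u\lesssim1$ and $J\gtrsim n^{1/(2\alpha)}$. The bound on $\delta$ then gives $u^q\ge n^{-1+c}$.

In all three, $J\le n^{1-c}$ and $b^2\le n^{-1+o(1)}$.

Let $D(z)$ be the sum of all but the $k$ largest squared coordinates of $z$. A conforming variable has $D(\theta_j)=0$ for all $j$. Truncation at $J$ moves a coefficient function by at most $L\rho$. So $S(\mathcal S_k)\ge A_n\rho$ implies $\overline{D(\theta)}\ge(A_n-L)^2u$.

**Rule (3.2).** The target is $\bar W$, where $W_j=\sum_{l\notin\hat I_j}\theta_{jl}^2\ge D(\theta_j)$. By (S2), the expected error is $O\{(u\bar W)^{1/2}+u\}$. For a conforming output, a nonzero coordinate outside $\hat I_j$ forces a zero coordinate into $\hat I_j$. On $\mathcal E$, the former is then at most $2\kappa$ in absolute value. Thus $\bar W\le4k\kappa^2\lesssim u$. Markov's inequality handles both errors.

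**Rule (3.3).** On $\mathcal E$, the count never rejects a conforming variable. If the count does not reject, each $\theta_j$ has at most $k$ coordinates exceeding $2\kappa$ in absolute value, which we now assume.

Omit $j$ and put $\eta_l=\min(1,\kappa/|X_l^0|)\theta_l$. On $\mathcal E$,
$$\min(|\theta_l|,2\kappa)/3\le|\eta_l|\le2\kappa,$$
so $D(\eta)\ge D(\theta)/9$. The target of $T$ is
$$W=\sum_{l_1,\dots,l_q\text{ distinct}}\eta_{l_1}^2\cdots\eta_{l_q}^2.$$
It vanishes for a conforming output. Summing over one index at a time excludes at most $k$ coordinates, so $W\ge D(\eta)^q$. Under the alternative, Jensen's inequality therefore gives $\bar W\gtrsim(A_n^2u)^q$. Also,
$$\Gamma:=1+|\eta|^2\lesssim\kappa^2+W^{1/q}.$$

Write $T=\langle V,V'\rangle$, where $V$ and $V'$ are the restrictions of $Y^1\otimes\cdots\otimes Y^q$ and $Y^{q+1}\otimes\cdots\otimes Y^{2q}$ to distinct indices. Their biases have norm $O(b\Gamma^{k/2})=O\{b\kappa^k(1+W)^{1/2}\}$. Hence, for large $n$,
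$$|ET-W|\le W/2+Cb^2\kappa^{2k}=W/2+o(u^q).$$

The covariance of each unrestricted tensor is bounded above by a finite sum of tensor products. Each product has $s\ge1$ factors $CI$ and $q-s$ factors of the form $(EY^r)(EY^r)^\top$. The covariance therefore has operator norm $O(\Gamma^{q-1})$ and Frobenius norm $O\{\sqrt J(\sqrt J+\Gamma)^{q-1}\}$. Since $\kappa^2\lesssim\sqrt J$, identity (S1) gives
$$\operatorname{var}T\lesssim\Gamma^{2q-1}+J(\sqrt J+\Gamma)^{2q-2}\lesssim J^q+\sqrt J\,W^{2-1/q}.$$
Using $\sum_jW_j^{2-1/q}\le(\sum_jW_j)^{2-1/q}$, we get $\operatorname{var}\bar T\lesssim u^{2q}+u\bar W^{2-1/q}$. Chebyshev's inequality handles both errors.

**Lower bounds.** On an interval $I$ of length $m/n$,
$$\sup_I\beta^2\le2(n/m)\|\beta\|_I^2+2(m/n)\|\beta'\|_I^2.$$
For cosine polynomials of degree at most $J\le n/m$, condition (A1) thus gives $\sum_ix_{iv}^2\beta(i/n)^2\le Cn\|\beta\|^2$. So the mean of an output is a linear contraction of the vector $\sqrt{Cn}(c_1,\dots,c_J)$. The output can be simulated from an observation of this vector in standard Gaussian noise, by applying the contraction and adding independent noise. It suffices to bound divergences in that sequence model.

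In the first regime, compare zero with $\gamma\rho J^{-1/2}\sum_{l=1}^J\pm\phi_l$. This lies in $\mathcal W_\alpha$ for small $\gamma$, at distance $\gamma\rho(1-k/J)^{1/2}$ from $\mathcal S_k$. By (S3), $\chi^2\lesssim\gamma^4u^2/J\asymp\gamma^4/d$.

In the other regimes, take $q$ disjoint groups of $J'=\lfloor J/q\rfloor$ frequencies from $\{1,\dots,J\}$. An active group contributes $\pm\gamma\rho\phi_l$, with a fair sign and a uniform $l$ in the group. An inactive group contributes zero. Under $\pi_1$, choose the active set uniformly among subsets whose size has the parity of $q$. Under $\pi_0$, use the opposite parity.

Both priors lie in $\mathcal W_\alpha$ for small $\gamma$, and $\pi_0$ is supported on $\mathcal S_k$. Under $\pi_1$, all groups are active with probability $2^{1-q}$, and the distance from $\mathcal S_k$ is then $\gamma\rho$.

Let $G_1,G_0$ be the laws of the observations in an active and an inactive group. Direct calculation gives
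$$Q_1-Q_0=2^{1-q}(G_1-G_0)^{\otimes q},\qquad\chi^2(G_1,G_0)=\{\cosh(C\gamma^2u)-1\}/J'.$$
Since $Q_0+Q_1\ge2^{1-q}G_0^{\otimes q}$, the squared Hellinger distance is at most
$$\int\frac{(dQ_1-dQ_0)^2}{dQ_0+dQ_1}\le\Big\{\frac{\cosh(C\gamma^2u)-1}{J'}\Big\}^q.$$
In the second regime this is $O(n^{Cq\gamma^2}J^{-q})$, which is $o(1/d)$ for small $\gamma$ because $\delta<q/(2\alpha)$. In the third it is $O(\gamma^{4q}u^{2q}/J^q)=O(\gamma^{4q}/d)$. ∎
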